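# Optimal Task Clustering for Crowdsourcing with Any Number of Task Types of Any Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In crowdsourcing with several task types, a worker's accuracy depends on the unknown type of each task. Mandal, Kong, Katselis and Srikant showed that two types of comparable size can be recovered perfectly, under spectral conditions, once the number of workers $n$ is a large multiple of the logarithm of the number of tasks $d$. We remove the restrictions on the spectrum, the balance and the number of types, and we obtain the optimal error exponent.

Let $\mathcal E$ be the expected number of tasks misclassified by the Bayes classifier that knows all reliabilities and type frequencies. For every $\epsilon>0$, we give a polynomial-time algorithm that clusters perfectly with probability at least $1-Ce^{\epsilon n}\mathcal E$. It requires only that accuracies be bounded away from $0$ and $1$ and that each type contain at least a constant number of tasks. A lower bound of order $\min\{1,\mathcal E\}$ holds for every algorithm. An exhaustive-search version covers weak workers and missing responses under a size condition of optimal order. These results give the sharp threshold for perfect clustering at every degree of imbalance.

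## 1 Introduction

Crowdsourcing replaces one trusted annotator by many unreliable ones, whose answers must then be combined. In the model of Dawid and Skene (1979), each worker has a single accuracy, and the best way to combine answers is a weighted vote (Nitzan and Paroush, 1982). When tasks call for different skills, the correct weights change from task to task. It is then natural to sort the tasks by type before voting.

Mandal et al. (2023) analyzed this approach for two types, easy and hard. Their main theorem states that thresholding the principal eigenvector of the task-similarity matrix recovers all types with probability at least
$$1-2d^2\exp(-C_5nD).\tag{1}$$
Here $C_5$ is a small universal constant, and $D$ depends on the balance of the types, an eigengap, and the entries of an eigenvector. The quantity $D$ is zero for some well-separated types, including all collinear pairs of reliability vectors, and it tends to zero when one type becomes rare.

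This paper shows that clustering with unknown parameters is essentially as reliable as classification with known parameters. Our contributions are as follows.

1. We give an estimator that fails with probability at most $e^{\epsilon L}\mathcal E+e^{-L}$ at any chosen level $L\ge\log d$, provided that each type has at least $C(1+n/L)$ tasks (Theorem 3.8). The number of types is unknown and may be proportional to $d$. Neither $\mathcal E$ nor the order of the size condition can be improved (Propositions 3.1 and 3.2).
2. When all workers answer all tasks, a linear program of polynomial size fails with probability at most $Ce^{\epsilon n}\mathcal E$, provided that each type has at least $C$ tasks (Theorem 3.9).
3. When $n=O(\log d)$ and the types have polynomial size, the optimal failure probability is $(1+o(1))(1-e^{-\mathcal E})$. We attain it in polynomial time, and we then estimate labels without splitting the workers (Theorem 3.10).
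4. For two types we find the sharp threshold explicitly (Corollary 4.1). It moves from the Chernoff information to the Kullback–Leibler divergence as one type becomes rare. It also covers the collinear case.

## 2 Background

### 2.1 Problem Setting

There are $n$ workers and $d$ tasks. Task $j$ has an unknown label $y_j\in\{\pm1\}$ and an unknown type $k_j\in[K]$, where $K\ge2$ is also unknown. Let $T_k$ be the set of tasks of type $k$, and put $d_k=|T_k|$ and $m=\min_kd_k$. Type $k$ has a reliability vector $r_k$.

**Assumption 2.1.** For a known $\rho\in(0,1/4]$, every $r_k$ lies in $\mathcal R=[-1+2\rho,\,1-2\rho]^n$.

The responses $X_{ij}$ are independent. Each equals $\pm y_j$ with probability $q(1\pm r_{k_ji})/2$, and equals $0$ (no answer) with probability $1-q$. The rate $q\in(0,1]$ is known. The hard-easy model of Mandal et al. is the case $K=2$, $q=1$. As in their paper, $\{\eta=0\}$ denotes perfect clustering, meaning that the output partition is $\{T_1,\dots,T_K\}$. Its complement is $\{\eta>0\}$.

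Let $P_r$ be the law of a column with reliability $r$ and label $+1$. Define
$$Q_r=\tfrac12(P_r+P_{-r}),\qquad Q_k=Q_{r_k},\qquad \operatorname{dist}(r,r')=\sqrt q\,\min\{\|r-r'\|,\|r+r'\|\}.$$
The function $\operatorname{dist}$ satisfies the triangle inequality. Our clustering procedures are unchanged when a column is negated. We may therefore assume that the columns $X_j$ are independent with laws $Q_{k_j}$.

Let $A_k$ be the set of $x$ at which $k$ is the smallest maximizer of $d_kQ_k(x)$. These sets partition the sample space, and $A_k=-A_k$. The *oracle error* is
$$\mathcal E=\sum_kd_kQ_k(A_k^c)=\sum_x\Big(\sum_kd_kQ_k(x)-\max_kd_kQ_k(x)\Big).\tag{2}$$

### 2.2 Related Work: Crowdsourcing with Task Types

For a single type, Gao et al. (2016) found the optimal exponent of the labeling error, and Bonald and Combes (2017) introduced triangular estimation of the reliabilities. Shah and Lee Yu (2017) and Kim et al. (2021) study specialization models, in which the workers also fall into types.

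Our model and question come from Mandal et al. We quote their preprint, which asks whether perfect clustering is possible for collinear reliabilities. Their 2025 journal version also treats two types with logarithmically many workers, under a separability condition.

### 2.3 Related Work: Clustering in Mixture Models

The closest sharp results are those of Dreveton et al. (2024) and Lyu and Gu (2025). They obtain Chernoff-type misclassification exponents by refining an initial clustering. Both assume that every class has size at least a constant multiple of the average. Lyu and Gu also assume a full-rank parameter matrix, which fails here if (type, label) pairs are taken as classes. The balanced case of Corollary 4.1 is the threshold that these papers suggest. What is new here is a guarantee for every instance, with no restriction on balance, rank or $K$.

For Gaussian mixtures, sharp thresholds are due to Ndaoud (2022), X. Chen and Yang (2021), and J. Chen and Yang (2026). The last paper allows unequal sizes, but requires $d/m=O(\log d)$ in our notation. Small clusters in graphs are studied by Ailon et al. (2013). Hajek et al. (2017) treat one hidden community with known distributions.

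Several of our tools are borrowed:

- tempered likelihoods (Walker and Hjort, 2001; Bhattacharya et al., 2019);
- keeping mixture centers apart (Petralia et al., 2012);
- averages of a few points as candidate centers (Inaba et al., 1994);
- dual certificates for clustering linear programs (Nellore and Ward, 2015; Awasthi et al., 2015).

The main new ingredient is Lemma 3.5, which removes the dependence on the number and sizes of the types.

## 3 Main Results

### 3.1 Limitations of Every Clustering Algorithm

We first justify $\mathcal E$ as the benchmark. Both propositions in this subsection are proved in Appendix A.

**Proposition 3.1 (oracle lower bound).** Fix an instance and a set $S$ of tasks that meets every type. Redraw the types outside $S$ independently with probabilities $d_k/d$, and draw all labels uniformly. Then every algorithm, even one that knows the original instance, satisfies
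$$\mathbb P(\eta>0)\ge1-e^{-(1-|S|/d)\mathcal E}.$$

Suppose $m\ge2$, and let $S$ contain $\lceil d_k/2\rceil$ tasks of each type. The bound is then at least $1-e^{-\mathcal E/3}$. Every redrawn type has at least $m/2$ tasks. The oracle error of the redrawn instance has mean at most $2\mathcal E$, because (2) is concave, homogeneous and nondecreasing in the sizes. Our upper bounds therefore apply to the same random instance.

The benchmark is out of reach if some type is too small.

**Proposition 3.2 (small types).** Let $q=1$ and $L\ge\max\{5,\log d\}$. Let $s$ be a positive integer with $s\le2^{-14}n/L$ and $2s<d$. There is a distribution on two-type instances, each with $m\ge s$ and $\mathcal E\le e^{-3L}$, under which every algorithm has $\mathbb P(\eta>0)\ge\frac14e^{-L/2}$.

### 3.2 Clustering by Tempered Likelihood

We begin with standard estimates for two reliability vectors, proved in Appendix B. For $r,r'\in\mathcal R$, write $\Delta^2=q\|r-r'\|^2$ and
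$$\psi(\theta)=\psi_{r,r'}(\theta)=\log\sum_xP_r(x)^{1-\theta}P_{r'}(x)^\theta .$$

**Lemma 3.3.** There is $\kappa=\kappa(\rho)\ge1$ such that $2\Delta^2/\kappa\le\psi''\le\kappa\Delta^2$ on $[0,1]$. Moreover:

(a) For $\theta\in[0,1]$,
$$\psi(\theta)\le-\theta(1-\theta)\Delta^2/\kappa,\qquad \sum_xQ_r^{1-\theta}Q_{r'}^\theta\le2e^{-\theta(1-\theta)\operatorname{dist}(r,r')^2/\kappa}.$$

(b) For each $p\ge1$ there is $\kappa_p=\kappa_p(\rho)\ge1$ such that $\mathbb E_{Q_r}(Q_{r'}/Q_r)^\theta\le e^{\kappa_p\operatorname{dist}(r,r')^2}$ whenever $|\theta|\le p$.

(c) For $w,w'>0$,
$$\sum_x\min\{wP_r,w'P_{r'}\}\ge e^{-\sqrt\kappa\Delta}\min_{0\le\theta\le1}w^{1-\theta}(w')^\theta e^{\psi(\theta)}.$$

Fix $\epsilon\in(0,1)$ and a level $L$. From now on, constants depend only on $\rho$ and $\epsilon$. The constant $C_1$ is chosen last and is sufficiently large. Set
$$\delta=\min\Big\{\frac\epsilon8,\frac1{2\kappa^2}\Big\},\qquad u=1-\delta,\qquad \tau^2=\frac{\epsilon L}{100\kappa},\qquad m_0=\lceil C_1(1+n/L)\rceil .$$
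Let $\mu_0$ be $(qn/L)^{n/2}$ times Lebesgue measure on $\mathcal R$.

> **Algorithm 1: Clustering by tempered likelihood**
>
> **Input:** Responses $X$, and $\rho,q,\epsilon,L$.
>
> For $B\subseteq[d]$ and $c\in\mathcal R$, define
> $$W(B,c)=|B|!\int_{\operatorname{dist}(r,c)\le\tau}\ \prod_{j\in B}Q_r(X_j)^u\,d\mu_0(r).$$
> Maximize $\prod_BW(B,c_B)$ over partitions of $[d]$ into blocks $B$ of size at least $m_0$, and over centers $c_B$ at pairwise distance at least $5\tau$.
>
> **Return:** A maximizing partition.

The analysis has four steps.

1. If $\mathcal E$ is small, then the types are separated and every task favors its own type by a margin (Lemma 3.4).
2. No reliability vector explains much of the types that are far from it, even after summing over all of them (Lemma 3.5).
3. We charge each task a price slightly below its tempered likelihood under its own type. At these prices, a block far from every type makes a loss (Lemma 3.6).
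4. Among the blocks near a given type, the true block is the most profitable (Lemmas 3.6 and 3.7).

The lemmas are proved in Section 5, under the standing conditions
$$L\ge\max\{C_1,\log d\},\qquad m\ge m_0,\qquad \mathcal E\le e^{-\epsilon L}.\tag{3}$$

**Lemma 3.4 (separation and margins).** We have $\operatorname{dist}(r_k,r_l)>10\tau$ for $k\ne l$. Let $\mathcal M$ be the event that, for all $j$ and all $l\ne k_j$,
$$X_j\in A_{k_j}\quad\text{and}\quad d_lQ_l(X_j)^u\le e^{-\epsilon L/4}d_{k_j}Q_{k_j}(X_j)^u .$$
Then $\mathbb P(\mathcal M^c)\le e^{\epsilon L}\mathcal E$.

Define
$$g_k(r)=\sum_{x\in A_k}Q_r(x)^uQ_k(x)^\delta,\qquad \ell(r)=\min_k\operatorname{dist}(r,r_k).$$
Hölder's inequality gives $g_k\le1$.

**Lemma 3.5 (packing).** There is a constant $a\in(0,\epsilon/16]$ such that, for every $r\in\mathcal R$,
$$\sum_{k:\ \operatorname{dist}(r,r_k)\ge\tau}g_k(r)\le e^{-4a(L+\ell(r)^2)}.$$

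Put $p=40/a$ and
$$\alpha=aL,\qquad \tau_1^2=\min\Big\{\tau^2,\frac L{\kappa_p},\Big(\frac{\rho a}{20}\Big)^2L\Big\},\qquad \beta=\min\Big\{\frac{\delta\tau_1^2}{16\kappa},\frac\alpha8\Big\}.$$
These three quantities are constant multiples of $L$. By the choice of $C_1$, we can thus make $\beta m_0$ exceed any constant multiple of $L+n$. We use the following subsets of $\mathcal R$:
$$F=\{\ell(r)\ge\tau\},\qquad N_k=\{\operatorname{dist}(r,r_k)\le3\tau\},\qquad N_k^0=\{\operatorname{dist}(r,r_k)\le\tau_1\}.$$

The price of task $j$ is $v_j=e^{-\alpha}d_{k_j}Q_{k_j}(X_j)^u$. For a measure $\mu$ on $\mathcal R$ and a set $S\subseteq\mathcal R$, the value of a block is
$$V(B,S)=|B|!\int_S\prod_{j\in B}\frac{Q_r(X_j)^u}{v_j}\,d\mu(r).$$
We call a nonrandom $\mu$ *admissible* if, for a constant $\Lambda$ fixed before $C_1$,
$$\int e^{-n\operatorname{dist}(r,r')^2/L}\,d\mu(r)\le e^{\Lambda n}\quad\text{for all }r'.$$
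For $\mu_0$ the integral is at most $2\pi^{n/2}$, so $\mu_0$ is admissible.

**Lemma 3.6 (blocks far from the truth).** Let $\mu$ be admissible. Outside an event of probability $e^{-2L}$, the following hold on $\mathcal M$.

(a) $V(B,F)\le1/2$ whenever $|B|\ge m_0$.

(b) $V(B,N_k\setminus N_k^0)\le e^{(\alpha-6\beta)d_k}$ for all $k$ and $B$. If $|B\setminus T_k|>d_k$, the same bound holds for $V(B,N_k)$.

**Lemma 3.7 (blocks near the truth).** Let $\mu=\mu_0$. Outside an event of probability $2e^{-2L}$, the following hold on $\mathcal M$ for all $k$.

(a) $V(T_k,N_k^0)\ge e^{(\alpha-4\beta)d_k}$.

(b) $V(B,N_k^0)\le\frac14V(T_k,N_k^0)$ whenever $B\ne T_k$ and $|B\setminus T_k|\le d_k$.

These lemmas give our main theorem.

**Theorem 3.8 (perfect clustering).** Under Assumption 2.1, for every $\epsilon\in(0,1)$ there is $C_1=C_1(\rho,\epsilon)$ with the following property. If $L\ge\max\{C_1,\log d\}$ and every type has at least $C_1(1+n/L)$ tasks, then Algorithm 1 satisfies
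$$\mathbb P(\eta=0)\ge1-e^{\epsilon L}\mathcal E-e^{-L}.$$

On the instances of Proposition 3.2, this failure bound would be at most $2e^{-L}<\frac14e^{-L/2}$. The order $n/L$ in the size condition is therefore necessary for every algorithm.

### 3.3 Clustering in Polynomial Time

Now let $q=1$. We take $L=\lambda n$ with $\lambda=\lceil\log(2/\rho)\rceil$, and use the parameters above with $\epsilon/\lambda$ in place of $\epsilon$. Then $m_0$ is a constant. Let $t$ be a large constant, and let $\mathcal G\subset\mathcal R$ be the grid with $t$ equally spaced values in each coordinate, endpoints included.

> **Algorithm 2: Clustering by linear programming**
>
> **Input:** Responses $X$, and $\rho,\epsilon$.
>
> For every set of $t$ tasks and every choice of signs, round $t^{-1}\sum\pm X_j$ to the nearest point of $\mathcal G$. Let $\mathcal C$ be the set of points obtained.
>
> With variables $0\le x_{csj}\le z_{cs}$ for $c\in\mathcal C$, $m_0\le s\le d$ and $j\in[d]$, maximize
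> $$\sum_{c,s}\Big(z_{cs}\log s!+u\sum_jx_{csj}\log Q_c(X_j)\Big)$$
> subject to
> $$\sum_jx_{csj}=sz_{cs}\ \ \forall c,s,\qquad \sum_{c,s}x_{csj}=1\ \ \forall j,\qquad \sum_{c:\operatorname{dist}(c,c')\le2\tau}\ \sum_sz_{cs}\le1\ \ \forall c'\in\mathcal C.$$
>
> **Return:** The partition that groups together tasks $j$ with the same vector $(x_{csj})_{c,s}$.

**Theorem 3.9.** Let $q=1$. Under Assumption 2.1, for every $\epsilon\in(0,1)$ there is $C_2=C_2(\rho,\epsilon)$ such that Algorithm 2 runs in time $(nd)^{C_2}$ and, whenever every type has at least $C_2$ tasks, satisfies
$$\mathbb P(\eta=0)\ge1-C_2e^{\epsilon n}\mathcal E.$$

The proof is in Appendix C. By Proposition 3.1, the error exponent per worker is within $\epsilon$ of the best possible.

### 3.4 Exact Failure Probability and Label Estimation

For larger types, the factor $C_2e^{\epsilon n}$ can be removed. We cluster a small random sample of tasks with Algorithm 2, estimate the parameters from it, and classify the remaining tasks. Each task is then labeled by the Nitzan–Paroush vote for its type. Like Mandal et al., we assume a positive mean reliability, which fixes the sign of $r_k$. Let $\Phi(r)=-\frac1{2n}\sum_i\log(1-r_i^2)$.

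**Theorem 3.10.** Fix $A,\gamma,\bar r>0$ and let $d\to\infty$. Suppose that Assumption 2.1 holds, $q=1$, $n\le A\log d$, $m\ge d^\gamma$, and $n^{-1}\sum_ir_{ki}\ge\bar r$ for all $k$. Then a randomized polynomial-time algorithm satisfies
$$\mathbb P(\eta>0)\le(1+o(1))(1-e^{-\mathcal E})$$
and
$$\frac1d\sum_j\mathbb P(\hat y_j\ne y_j)\le(1+o(1))\Big(\sum_k\frac{d_k}de^{-n\Phi(r_k)}+\mathcal E\Big).$$

The proof is in Appendix D. Proposition 3.1, with one task of each type in $S$, matches the first bound up to a factor $1+o(1)$. In the second bound, all $n$ workers contribute to both terms.

## 4 Discussion

**Comparison with (1).** Let $K=2$, $q=1$ and $\Delta_*=\operatorname{dist}(r_1,r_2)$. The definition of $D$ in Mandal et al. gives $\sqrt D\le(m/d)^3\sigma_2^2/(nd)$, where $\sigma_2$ is the second singular value of $\mathbb EX$. Moving $m$ columns of $\mathbb EX$ by $\Delta_*$ each produces a matrix of rank at most one, so $\sigma_2^2\le m\Delta_*^2$. The exponent in (1) is therefore at most
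$$C_5(m/d)^8\Delta_*^4/n.$$

On the other hand, the Bhattacharyya bound gives $\mathcal E\le de^{-\Delta_*^2/8}$. When $\Delta_*^2\ge\max\{C_1,\log d\}$, Theorem 3.8 with $L=\Delta_*^2$ and $\epsilon=1/72$ thus bounds the failure probability by $2de^{-\Delta_*^2/9}$, whatever the balance. Our size condition becomes $m\gtrsim n/\Delta_*^2$. Their condition $d\ge C_4/\sqrt D$ implies this up to the constant.

**The sharp threshold.** Let $K=2$ and $m=d_1\le d_2$. For $b\in[0,1]$, define
$$I_b=\min_{r'=\pm r_2}\ \sup_{0<\theta\le1}\frac{-\psi_{r_1,r'}(\theta)}{\theta+(1-\theta)b}.$$
Thus $I_1$ is the smaller of two Chernoff informations, and $I_0=\min_\pm\mathrm{KL}(P_{r_1}\|P_{\pm r_2})$.

**Corollary 4.1.** Let $d\to\infty$ with $\log m/\log d\to b$ and $m/(1+n/\log d)\to\infty$. Fix $\gamma>0$.

(a) If $I_b\ge(1+\gamma)\log d$, then Algorithm 1, with $L=\log d$ and a small fixed $\epsilon$, has $\mathbb P(\eta=0)\to1$. If also $q=1$ and $n=O(\log d)$, so does Algorithm 2.

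(b) If $I_b\le(1-\gamma)\log d$, then $\mathcal E\to\infty$. Hence every algorithm has $\mathbb P(\eta=0)\to0$ when half of each type is redrawn as in Proposition 3.1.

The proof is in Appendix E. Since $I_b$ is nonincreasing in $b$, a rare type is statistically easier to isolate than a common one. For example, let $q=1$, and let every worker have accuracy $0.9$ on easy tasks and $0.6$ on hard tasks. These reliabilities are collinear, so (1) gives no guarantee. The threshold is $n\approx14.7\log d$ for balanced types. It is $n\approx3.2\log d$ when the number of hard tasks diverges but is $d^{o(1)}$.

**Limitations.** The exponent $C_2$ is large, and we make no claim that Algorithm 2 is practical. When $L=o(n)$ or $q<1$, we prove Theorem 3.8 only for exhaustive search. Evidence of a computational gap in Gaussian mixtures (Even et al., 2024) suggests that some such restriction may be needed.

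## 5 Proof of Theorem 3.8: Perfect Clustering

If $\mathcal E>e^{-\epsilon L}$, there is nothing to prove. We therefore assume (3), which gives $K\le d\le e^L$. We prove Lemmas 3.4–3.7 in order and then combine them.

### 5.1 Separation and Margins

Suppose that $\Delta=\operatorname{dist}(r_k,r_l)\le10\tau$ for some $k\ne l$, and let $r'=\pm r_l$ attain this distance. The minimum is superadditive, and $\psi\ge-\kappa\Delta^2/8$ on $[0,1]$. Hence Lemma 3.3(c) gives
$$\mathcal E\ge\sum_x\min\{Q_k,Q_l\}\ge\sum_x\min\{P_{r_k},P_{r'}\}\ge e^{-\sqrt{\epsilon L}-\epsilon L/8}.$$
This contradicts (3) for large $L$.

Write $w_k=d_kQ_k$. The expected number of tasks with $w_{k_j}(X_j)\le e^{\epsilon L/2}\max_{l\ne k_j}w_l(X_j)$ is
$$\sum_x\sum_kw_k(x)\,\mathbf 1\Big\{w_k(x)\le e^{\epsilon L/2}\max_{l\ne k}w_l(x)\Big\}.$$
The terms with $x\notin A_k$ sum to at most $\mathcal E$, and those with $x\in A_k$ sum to at most $e^{\epsilon L/2}\mathcal E$. So with probability at least $1-e^{\epsilon L}\mathcal E$ there is no such task. In that case, for $k=k_j$ and $l\ne k$, we have $X_j\in A_k$ and, at $X_j$,
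$$\frac{d_lQ_l^u}{d_kQ_k^u}=\Big(\frac{w_l}{w_k}\Big)^u\Big(\frac{d_l}{d_k}\Big)^\delta\le e^{-u\epsilon L/2+\delta L}\le e^{-\epsilon L/4}.$$
This proves Lemma 3.4. ∎

### 5.2 The Packing Lemma

Let $h=\tau^2/(2\kappa)$ and
$$\omega_k=Q_r(A_k)+e^hQ_k(A_k^c).$$
The sets $A_k$ are disjoint and $e^h\mathcal E\le1$, so $\sum_k\omega_k\le2$. This inequality will take the place of a union bound over the types.

Subadditivity of fractional powers and the symmetry of $A_k$ give
$$g_k(r)\le\sum_{r'=\pm r_k}G(k,r'),\qquad G(k,r')=\sum_{x\in A_k}P_r^{1-\delta}P_{r'}^\delta .$$
Fix $k$ with $\operatorname{dist}(r,r_k)\ge\tau$, and fix $r'=\pm r_k$. Then $\Delta=\sqrt q\|r-r'\|\ge\max\{\tau,\ell(r)\}$.

*Case 1: $\Delta^2>8\kappa L/\delta$.* By Lemma 3.3(a),
$$G(k,r')\le e^{-\delta\Delta^2/(2\kappa)}\le e^{-2L-\delta\ell(r)^2/(4\kappa)}.$$

*Case 2: $\Delta^2\le8\kappa L/\delta$.* Let $\theta_*$ minimize $\theta h+\psi(\theta)$ on $[0,1]$. Since $\psi'(0)\le-\Delta^2/\kappa$,
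$$h+\psi'(\theta)\le-\Delta^2/(2\kappa)+\theta\kappa\Delta^2.$$
It follows that $\theta_*\ge1/(2\kappa^2)\ge\delta$. By the symmetry of $A_k$ and Lemma 3.3(c),
$$\omega_k=P_r(A_k)+e^hP_{r'}(A_k^c)\ge\sum_x\min\{P_r,e^hP_{r'}\}\ge e^{-\sqrt\kappa\Delta}\,e^{\theta_*h+\psi(\theta_*)}.$$
Apply the inequality $y^\delta\le1+y^{\theta_*}$ with $y=e^hP_{r'}/P_r$. This gives
$$G(k,r')\le e^{-\delta h}\big(P_r(A_k)+e^{\theta_*h+\psi(\theta_*)}\big)\le2\omega_ke^{\sqrt\kappa\Delta-\delta h}\le2\omega_ke^{-\delta h/2}.$$
The last step holds because $\Delta=O(\sqrt L)$, while $h$ is a constant multiple of $L$.

Summing over at most $2e^L$ pairs $(k,r')$, we bound the sum in Lemma 3.5 by
$$2e^{-L-\delta\ell(r)^2/(4\kappa)}+8e^{-\delta h/2}\,\mathbf 1\{\ell(r)^2\le8\kappa L/\delta\}.$$
For a small constant $a$ and all large $L$, this is at most $e^{-4a(L+\ell(r)^2)}$. ∎

### 5.3 Blocks Far from the Truth

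For each task $j$,
$$\mathbb E\Big[\frac{Q_r(X_j)^u}{v_j}\mathbf 1\{X_j\in A_{k_j}\}\Big]=\frac{e^\alpha g_{k_j}(r)}{d_{k_j}}.$$
The sum of these means over $T_k$ is $e^\alpha g_k(r)$, so the factor $d_k$ cancels. We combine this with independence and with the inequality $s!\sum_{|B|=s}\prod_{j\in B}\xi_j\le(\sum_j\xi_j)^s$ for $\xi_j\ge0$.

(a) For $s\ge m_0$ we have $4as\ge n/L$. Lemma 3.5 and admissibility give
$$\mathbb E\Big[\mathbf 1_{\mathcal M}\sum_{|B|=s}V(B,F)\Big]\le\int_F\Big(e^\alpha\sum_kg_k\Big)^sd\mu\le e^{-3\alpha s}\int e^{-4as\,\ell(r)^2}d\mu\le Ke^{\Lambda n-3\alpha s}.$$
The sum over $s\ge m_0$ is at most $e^{-2L}/4$. By Markov's inequality, the probability that $\mathcal M$ holds and (a) fails is at most $e^{-2L}/2$.

(b) Let $r\in N_k$. All other types are at distance at least $7\tau$ from $r$, so $\sum_{l\ne k}g_l(r)\le e^{-4\alpha}$. Sum the integrand of $V$, including the factor $|B|!$, over the blocks with $|B\cap T_k|=s_0$ and $|B\setminus T_k|=s_+$. On $\mathcal M$, the expectation of this sum is at most
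$$\frac{(s_0+s_+)!}{s_0!\,s_+!}(e^\alpha g_k(r))^{s_0}e^{-3\alpha s_+}\le(2e^\alpha g_k(r))^{s_0}(2e^{-3\alpha})^{s_+}.$$

If $r\notin N_k^0$, then $g_k(r)\le2e^{-8\beta}$ by Lemma 3.3(a), and the right side is at most $e^{(\alpha-7\beta)d_k}$. If instead $s_+>d_k$, the right side is at most $1\le e^{(\alpha-7\beta)d_k}$.

Since $9\tau^2\le L$, admissibility gives $\mu(N_k)\le e^{(\Lambda+1)n}$. Integrate over $r$, sum over $(s_0,s_+)$, and apply Markov's inequality for each $k$. The probability that $\mathcal M$ holds and (b) fails is at most
$$2K(d+1)^2e^{(\Lambda+1)n-\beta m_0}\le e^{-2L}/2 .$$
This proves Lemma 3.6. ∎

### 5.4 Blocks Near the Truth

Fix $k$, and write $f_j(r)=(Q_r(X_j)/Q_k(X_j))^u$.

(a) Let $\tau_0^2=\beta/\kappa_1$ and
$$S_0=\{r\in\mathcal R:\|r-r_k\|_\infty\le\tau_0/\sqrt{qn}\}\subseteq N_k^0.$$
Lemma 3.4 implies $100\tau^2\le4qn$, so $\tau_0/\sqrt{qn}\le1$. The sides of $\mathcal R$ have length at least $1$. Hence $\mu_0(S_0)\ge(\tau_0^2/L)^{n/2}\ge e^{-\beta d_k}$.

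Let $Y_0$ be the average of $\prod_{j\in T_k}f_j$ over $S_0$. Jensen's inequality and Lemma 3.3(b) give $\mathbb E[1/Y_0]\le e^{\beta d_k}$. So $Y_0\ge e^{-2\beta d_k}$ for all $k$, except with probability $Ke^{-\beta m_0}\le e^{-2L}$. Using $d_k!\ge(d_k/e)^{d_k}$, we obtain
$$V(T_k,N_k^0)\ge e^{(\alpha-1)d_k}\mu_0(S_0)Y_0\ge e^{(\alpha-4\beta)d_k}.$$

(b) Let $I=B\setminus T_k$ and $O=T_k\setminus B$, with sizes $s_+\le d_k$ and $s_-$. Let $\Pi$ be the probability measure on $N_k^0$ whose $\mu_0$-density is proportional to $\prod_{j\in B\cap T_k}f_j$. It is independent of the columns in $I\cup O$. Define
$$Y_+=\int\prod_{j\in I}f_j\,d\Pi,\qquad Y_-=\int\prod_{j\in O}f_j\,d\Pi,\qquad \phi_j=\frac{d_kQ_k(X_j)^u}{d_{k_j}Q_{k_j}(X_j)^u}.$$
The $s_-$ largest factors of $d_k!$ have product at least $(d_k/e)^{s_-}$. Hence $|B|!/d_k!\le(2d_k)^{s_+}(e/d_k)^{s_-}$, and
$$\frac{V(B,N_k^0)}{V(T_k,N_k^0)}\le(2e^\alpha)^{s_+}e^{(1-\alpha)s_-}\,\frac{Y_+}{Y_-}\prod_{j\in I}\phi_j.\tag{4}$$

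Condition on the columns in $B\cap T_k$. Jensen's inequality and Lemma 3.3(b), with $\kappa_p\tau_1^2\le L$, give
$$\mathbb E\,Y_-^{-p}\le e^{Ls_-},\qquad \mathbb E\Big[Y_+^p\prod_{j\in I}\frac{Q_k(X_j)}{Q_{k_j}(X_j)}\Big]\le e^{Ls_+}.$$
In the second bound, the product changes the law of each column in $I$ to $Q_k$. Since $p\alpha=40L$, Markov's inequality gives
$$Y_-\ge e^{-\alpha s_-/4},\qquad Y_+\le e^{\alpha(s_++s_-)/4}\prod_{j\in I}\Big(\frac{Q_{k_j}(X_j)}{Q_k(X_j)}\Big)^{1/p},\tag{5}$$
with failure probabilities at most $e^{-9Ls_-}$ and $e^{-9L(s_++s_-)}$, respectively.

The first inequality in (5) is trivial when $O$ is empty. Otherwise it depends only on $O$, for which there are at most $d^{s_-}$ choices of each size. For the second, there are at most $d^{s+1}$ pairs $(k,B)$ with $s_++s_-=s\ge1$. So (5) holds for all $k$ and all $B\ne T_k$, except with probability $e^{-2L}$.

On $\mathcal M$, we have $\phi_j\le e^{-\epsilon L/4}\le e^{-4\alpha}$ for $j\in I$. Also $(Q_{k_j}/Q_k)^u\le e^L/\phi_j$ at $X_j$, and therefore
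$$(Q_{k_j}/Q_k)^{1/p}\le(e^L/\phi_j)^{2/p}\le e^{\alpha/20}\phi_j^{-1/2}.$$
Substituting into (4) and (5), the ratio is at most
$$(2e^{-0.7\alpha})^{s_+}(e^{1-\alpha/2})^{s_-}\le\tfrac14.$$
This proves Lemma 3.7. ∎

### 5.5 Completing the Proof

With probability at least $1-e^{\epsilon L}\mathcal E-3e^{-2L}$, the event $\mathcal M$ and the conclusions of Lemmas 3.6 and 3.7 all hold for $\mu_0$. We work on this event.

Divide the objective of Algorithm 1 by $\prod_jv_j$, which does not depend on the partition. Each block then contributes its value $V$ over the ball of radius $\tau$ around its center. Let
$$\sigma_k=V(T_k,N_k^0)\ge e^{(\alpha-4\beta)d_k}\ge1.$$
The true partition with centers $r_k$ is feasible, and its objective is at least $\prod_k\sigma_k$.

Now take any feasible solution, and consider a block $B$ with center $c_B$.

- If $\ell(c_B)>2\tau$, its ball lies in $F$. Its value is then at most $1/2$.
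- Otherwise $\operatorname{dist}(c_B,r_k)\le2\tau$ for some $k$, and its ball lies in $N_k$. Its value is at most $(1+e^{-2\beta m})\sigma_k$ if $B=T_k$. It is at most $(\frac14+e^{-2\beta m})\sigma_k\le\sigma_k/2$ if $B\ne T_k$.

Because the centers are at least $5\tau$ apart, each $k$ occurs for at most one block in the second case. A wrong partition therefore has objective at most
$$\tfrac12(1+e^{-2\beta m})^K\prod_k\sigma_k<\prod_k\sigma_k .$$
So Algorithm 1 returns the true partition. Since $3e^{-2L}\le e^{-L}$, the theorem follows. ∎

## 6 Conclusion

The possibility of clustering crowdsourced tasks perfectly is governed by one quantity, the oracle error $\mathcal E$. Once each type meets a size condition of optimal order, the number of types, their balance and their geometry matter only through $\mathcal E$. With complete responses, the optimal exponent per worker can be approached in polynomial time. It remains open to attain it with a fast algorithm, and to determine how much of the weak-worker regime is computationally tractable.

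## Appendix A. Proofs of the Lower Bounds

**Proof of Proposition 3.1.** The correct partition, together with the types in $S$, determines every type. The (type, column) pairs outside $S$ are independent. The best guess for one such type succeeds with probability $\sum_x\max_kd_kQ_k(x)/d=1-\mathcal E/d$. Hence $\mathbb P(\eta=0)\le(1-\mathcal E/d)^{d-|S|}$. ∎

**Proof of Proposition 3.2.** We put a prior on the reliabilities, as Ndaoud (2022) does for Gaussian centers. Let $r_1=\omega\xi$ and $r_2=0$, where $\xi$ is uniform on $\{\pm1\}^n$ and $\omega^2=32L/n$. Then $s\omega^2\le2^{-9}$. Let all labels be $+1$.

Give $s$ fixed tasks type 1, give one further task a uniformly random type, and give the remaining tasks type 2. The Bhattacharyya bound gives
$$\mathcal E\le d(1-\omega^2/4)^{n/2}\le e^{-3L}.$$

Let $S_i$ be the sum of worker $i$'s responses to the $s$ fixed tasks. Then $\mathbb ES_i^2\le s+s^2\omega^2\le2s$. The posterior mean of $\xi_i$ is $\tanh(S_i\operatorname{artanh}\omega)$, which is at most $2\omega|S_i|$ in absolute value.

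Condition on all columns except that of the further task. Its responses are then independent. Their means are $0$ under type 2, and at most $2\omega^2|S_i|$ in absolute value under type 1. A sign with mean $\nu$ has divergence at most $\nu^2$ from a uniform sign. The divergence between the two hypotheses is therefore at most $8ns\omega^4\le L/2$.

By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. The claim follows. ∎

## Appendix B. Proof of Lemma 3.3

The quantity $\psi''(\theta)$ is the variance of $\log(P_{r'}/P_r)$ under the product law proportional to $P_r^{1-\theta}P_{r'}^\theta$. Worker $i$ contributes $0$ when silent, and otherwise contributes one of the two values $\log\frac{1\pm r_i'}{1\pm r_i}$.

These two values have opposite signs, and their magnitudes lie between $|r_i-r_i'|/2$ and $|r_i-r_i'|/(2\rho)$. For $|\theta|\le p$, each has tilted probability equal to $q$ up to a factor depending only on $\rho$ and $p$. Hence $\psi''$ equals $\Delta^2$ up to such a factor on $[-p,p]$. Also $\psi(0)=\psi(1)=0$.

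(a) The first bound follows by integrating twice. The second follows from $\sum_xQ_r^{1-\theta}Q_{r'}^\theta\le\sum_\pm e^{\psi_{r,\pm r'}(\theta)}$.

(b) For $\theta\in[0,1]$, the mean is at most $1$. For other $\theta$, the map $(y,y')\mapsto y^{1-\theta}(y')^\theta$ is jointly convex. The mean is then at most $\min_\pm e^{\psi_{r,\pm r'}(\theta)}$, and the bound on $\psi''$ applies.

(c) This is the tilting argument of Shannon et al. (1967). Let $\theta$ be the minimizer, and put $Z=\log(w'P_{r'}/(wP_r))$. Writing $\mathbb E_\theta$ for the tilted expectation, the left side equals
$$w^{1-\theta}(w')^\theta e^{\psi(\theta)}\,\mathbb E_\theta\exp\min\{-\theta Z,(1-\theta)Z\}.$$
By optimality, one of three cases holds: $\mathbb E_\theta Z=0$; or $\theta=0$ and $\mathbb E_\theta Z\ge0$; or $\theta=1$ and $\mathbb E_\theta Z\le0$. In each case the minimum in the exponent is at least $-|Z-\mathbb E_\theta Z|$. By Jensen's inequality, the expectation is at least $e^{-\sqrt{\psi''(\theta)}}\ge e^{-\sqrt\kappa\Delta}$. ∎

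## Appendix C. Proof of Theorem 3.9

**Reduction to (3).** Since $Q_k(x)\ge\rho^n$ everywhere, we have $\mathcal E\ge m\rho^n\ge e^{-L}$. The theorem is therefore trivial for bounded $n$, if $C_2$ is large. It is also trivial if $\mathcal E>e^{-\epsilon n}$.

Otherwise $\mathcal E<1$. Every $A_k$ is then nonempty, so $K\le2^n$. Also $d_k<\rho^{-n}$, since otherwise $d_kQ_k\ge1$ everywhere and $\mathcal E\ge\sum_x\min\{1,Q_l\}=1$ for $l\ne k$. Hence $\log d\le L$, and (3) holds with $\epsilon/\lambda$.

**Good candidates.** Since $n\le L$, for all $x$ we have
$$\Big|\log\frac{Q_r(x)}{Q_{r'}(x)}\Big|\le\frac{\sqrt L\,\operatorname{dist}(r,r')}{2\rho}.\tag{6}$$
Let $\bar X$ be the average of $y_jX_j$ over $t$ fixed tasks of type $k$. Its coordinates are independent and sub-Gaussian with variance proxy $1/t$. Therefore $\mathbb E\exp(t\|\bar X-r_k\|^2/4)\le2^{n/2}$, and $\|\bar X-r_k\|^2\le16L/t$ except with probability $e^{-3L}$.

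After rounding, and except with probability $e^{-2L}$, every type has a candidate $c_k\in\mathcal C$ with $\operatorname{dist}(c_k,r_k)\le6\sqrt{L/t}$. Choose the constant $t$ so that this is at most $\min\{\tau_1,2\rho\beta/\sqrt L\}$.

Let $\mu$ be counting measure on $\mathcal G$. It is admissible with $\Lambda=\log t$. We work on the event that the candidates $c_k$ exist and that $\mathcal M$ and the conclusions of Lemma 3.6 hold. Its complement has probability at most $e^{\epsilon n}\mathcal E+2e^{-2L}\le2e^{\epsilon n}\mathcal E$.

**Values of blocks.** Let $\mathcal C_k=\{c\in\mathcal C:\operatorname{dist}(c,c_k)\le2\tau\}\subseteq N_k$, and put $\sigma_k=\max_{c\in\mathcal C_k}V(T_k,\{c\})$. Applying (6) to $c_k$ gives $\sigma_k\ge e^{(\alpha-1-\beta)d_k}\ge e^{(\alpha-4\beta)d_k}$. We claim that
$$V(B,\{c\})\le\begin{cases}1/2&\text{if }c\notin\bigcup_k\mathcal C_k\text{ and }|B|\ge m_0,\\ \sigma_k/2&\text{if }c\in\mathcal C_k\text{ and }B\ne T_k.\end{cases}\tag{7}$$

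In the first case $c\in F$, and Lemma 3.6(a) applies. In the second case, Lemma 3.6(b) applies unless $c\in N_k^0$ and $|B\setminus T_k|\le d_k$. In that remaining situation, (4) holds with $\{c\}$ in place of $N_k^0$ and with $\Pi$ the point mass at $c$. By (6), $|\log f_j(c)|\le\alpha/40$ for every $j$. Hence
$$\frac{V(B,\{c\})}{V(T_k,\{c\})}\le(2e^{-2\alpha})^{s_+}(e^{1-\alpha/2})^{s_-}\le\tfrac12,$$
which proves (7).

**Exactness of the program.** The vertices of $\{\xi\in[0,1]^d:\sum_j\xi_j=s\}$ are the indicators of sets of size $s$. So for every feasible point there are weights $\pi_{B,c}\ge0$ with
$$z_{cs}=\sum_{|B|=s}\pi_{B,c},\qquad x_{csj}=\sum_{|B|=s,\ B\ni j}\pi_{B,c}.$$
Its objective, minus the fixed quantity $\sum_j\log v_j$, equals $\sum_{B,c}\pi_{B,c}\log V(B,\{c\})$.

The last constraint, with $c'=c_k$, limits the total weight on $\mathcal C_k$ to $1$. By (7) and $\log\sigma_k>0$, the sum is at most $\sum_k\log\sigma_k$. Equality requires all weight to lie on pairs $(T_k,c)$ with $c\in\mathcal C_k$.

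This value is attained by assigning each $T_k$ to its best center in $\mathcal C_k$. The assignment is feasible because distinct sets $\mathcal C_k$ are more than $4\tau$ apart. Thus, in every optimal solution, tasks of the same type have identical vectors, and tasks of different types have vectors with disjoint supports.

Finally, $|\mathcal C|\le(2d)^t$, so the program has polynomial size. The factor $2$ in (7) allows its objective coefficients to be rounded to within $1/(100d)$ without affecting the argument. ∎

## Appendix D. Proof of Theorem 3.10

Both claims are trivial along sequences with $\mathcal E\to\infty$. Passing to subsequences, we may assume that $\mathcal E$ is bounded. Since $\mathcal E\ge m\rho^n$, we then have $n\to\infty$ and $\mathcal E\ge d^{-O(1)}$. In particular, events of probability $\exp(-d^{c})$ with $c>0$ have probability $o(\mathcal E)$.

**The sample.** Select each task independently with probability $d^{-\gamma/2}$. By the Chernoff bound, the sampled sizes satisfy $d_k'=(1\pm d^{-\gamma/8})d^{-\gamma/2}d_k$ for all $k$, except with probability $o(\mathcal E)$. The sample then has oracle error at most $2d^{-\gamma/2}\mathcal E$. Run Algorithm 2 on it with a fixed $\epsilon\le\gamma/(4A)$. By Theorem 3.9, it fails with probability $O(d^{-\gamma/4}\mathcal E)$.

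**Estimating the reliabilities.** We use a variant of triangular estimation (Bonald and Combes, 2017). For $i\ne i'$, let $H_{ii'}$ be the average of $X_{ij}X_{i'j}$ over the sampled tasks of type $k$. By Hoeffding's inequality, all these averages are within $d^{-\gamma/8}$ of $r_{ki}r_{ki'}$, except with probability $o(\mathcal E)$.

For each worker $i$, choose distinct $i',i''\ne i$ to maximize $|H_{i'i''}|$. Set
$$G_i=\frac{H_{ii'}H_{ii''}}{H_{i'i''}}+\sum_{l\ne i}H_{il},\qquad \hat r_{ki}=\frac{G_i}{\sqrt{\sum_lG_l}},$$
and clip $\hat r_k$ to $\mathcal R$.

At least $\bar rn/2\ge3$ workers have reliability at least $\bar r/2$, so $|H_{i'i''}|\ge\bar r^2/8$. Therefore $G_i=r_{ki}\sum_lr_{kl}+O(nd^{-\gamma/8})$, and $\|\hat r_k-r_k\|_\infty=O(d^{-\gamma/8})$.

Put $\hat w_k=d^{\gamma/2}d_k'Q_{\hat r_k}$ and $w_k=d_kQ_k$. There is a deterministic $\zeta=O(nd^{-\gamma/8})=o(1)$ such that $\hat w_k/w_k$ and $P_{\hat r_k}/P_{r_k}$ lie in $[e^{-\zeta},e^\zeta]$ at every $x$.

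**The remaining tasks.** Assign each unsampled column $x$ to a maximizer $\hat k(x)$ of $\hat w_k(x)$. Since $\max_kw_k\le e^{2\zeta}w_{\hat k}$,
$$\sum_{k\ne\hat k(x)}w_k(x)\le e^{2\zeta}\Big(\sum_kw_k(x)-\max_kw_k(x)\Big).$$
Given the sample, these decisions are independent. Their error probabilities $p_k$ satisfy $\sum_kd_kp_k\le e^{2\zeta}\mathcal E$, and in particular $\max_kp_k\to0$. All of them are therefore correct with probability at least
$$\prod_k(1-p_k)^{d_k}\ge e^{-(1+o(1))\mathcal E}.$$
Since $\mathcal E$ is bounded, this proves the first claim.

**Labels.** Let $\hat y_j$ maximize $P_{y\hat r_{\hat k_j}}(X_j)$ over $y\in\{\pm1\}$, which is the Nitzan–Paroush vote. All the preceding steps succeed except with probability $(1+o(1))\mathcal E$. When they do, an error on $j\in T_k$ implies
$$P_{-y_jr_k}(X_j)\ge e^{-2\zeta}P_{y_jr_k}(X_j).$$
By Markov's inequality for the square root of the ratio, this event has probability at most $e^\zeta\sum_x\sqrt{P_{r_k}P_{-r_k}}=e^{\zeta-n\Phi(r_k)}$. Averaging over $j$ proves the second claim. ∎

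## Appendix E. Proof of Corollary 4.1

For $r'=\pm r_2$, let $U(r')=\sum_x\min\{d_1P_{r_1},d_2P_{r'}\}$. Then
$$\max_{r'}U(r')\le\mathcal E\le\sum_{r'}U(r').$$
Uniformly in $\theta\in[0,1]$, we also have $d_1^{1-\theta}d_2^\theta=d^{\theta+(1-\theta)b+o(1)}$.

(a) We use $U(r')\le d_1^{1-\theta}d_2^\theta e^{\psi(\theta)}$. If $b>0$, a nearly optimal $\theta$ in the definition of $I_b$ gives $U(r')\le d^{-\gamma b/2+o(1)}$.

If $b=0$, let $J=-\psi'(0)\ge(1+\gamma)\log d$. Since $\Delta^2\le\kappa J$, we have $\psi(\theta)\le-\theta J(1-\kappa^2\theta/2)$. A small fixed $\theta$ then gives $U(r')\le d^{-\gamma\theta/2+o(1)}$.

In both cases $\mathcal E\le d^{-c}$ for some $c>0$, and Theorems 3.8 and 3.9 apply with a small $\epsilon$.

(b) Let $r'$ attain the minimum in $I_b$. Taking $\theta=1/2$ in Lemma 3.3(a) shows that $\Delta^2=O(\log d)$. If $b>0$, Lemma 3.3(c) gives $U(r')\ge d^{\gamma b-o(1)}$.

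If $b=0$, then under $P_{r_1}$ the variable $\log(P_{r_1}/P_{r'})$ has mean at most $(1-\gamma)\log d$ and variance $O(\log d)$. By Chebyshev's inequality, it lies below $\log(d_2/d_1)=(1-o(1))\log d$ with probability tending to one. Hence $U(r')\ge(1-o(1))m\to\infty$. ∎
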